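# Graph-Dependent Error Bounds for the Balanced Truncation of Nonstationary Interconnected Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the error of structure-preserving balanced truncation for discrete-time, linear time-varying subsystems that communicate over a finite directed graph with a one-step latency and admit block-diagonal generalized gramians. The existing bounds add truncated gramian entries over the whole network. We show that the sum can be confined to one strongly connected component, with a coefficient arbitrarily close to the optimal value 2. The price is an additive term that is logarithmic in the number of components along a path and in the total variation of the truncated entries over time. A second bound involves only the entries, truncated or retained, that meet at one subsystem in one time-step. When each state is truncated along a single monotone sequence, we determine the worst-case error up to absolute constants, for every graph and every limit on the local state dimension.

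## 1. Introduction

A reduced model of a network is most useful when it is still a network and when its accuracy can be certified in advance. For a single stable time-invariant system, balanced truncation (BT) has an error of at most twice the sum of the truncated Hankel singular values (Enns, 1984; Glover, 1984). Block-diagonal solutions of Lyapunov inequalities extend this guarantee to structured models (Beck et al., 1996; Sandberg and Murray, 2009). Other approaches to network reduction are surveyed by Cheng and Scherpen (2020); Leiter and Zelazo (2026) give recent bounds for time-invariant projection methods.

For a single linear time-varying (LTV) system, Lall and Beck (2003) add the distinct truncated entries over time. Sandberg and Rantzer (2004) show that a monotone sequence of entries need only be counted once, although each oscillation increases their bound. Farhood and Dullerud (2007) give such bounds for parameter-varying systems. The closest work to ours is that of Abou Jaoude and Farhood (2017), who treat LTV subsystems over arbitrary graphs. Their Theorem 2 adds the distinct truncated entries over all times, vertices, and edges. Their Theorem 3 removes the sum over time under a monotonicity assumption, but keeps the sum over the network. To our knowledge, these are the best published a priori bounds for this class of systems. Neither depends on how the subsystems are connected.

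The present work analyzes the same reduced model and identifies the role of the graph. Truncated entries add up only within a strongly connected component, while successive components accumulate error logarithmically. Monotonicity is relaxed to finite total variation, which also enters logarithmically. If the local state dimensions are bounded, no assumption on the variation is needed.

The main result concerns the monotone setting of Abou Jaoude and Farhood (2017). There, the worst-case ratio of the error to the supremum of the truncated entries lies between $1/12$ and $16$ times
$$\min\{n,\;N_c+\log d\}.$$
Here $n$ limits the size of each subsystem's state matrix, $N_c$ is the largest number of vertices and edges in one component, and $d$ is the largest number of components met by a path. This holds for each individual graph. The earlier bound on the same ratio is $2(|V|+|E|)$, so for a cascade the improvement is exponential.

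Section 2 describes the framework. Section 3 constructs new gramians from the balanced ones, and Section 4 derives the error bounds. Section 5 proves the matching lower bounds. An example and concluding remarks follow in Sections 6 and 7.

## 2. Preliminaries

### 2.1 Notation

Let $\mathcal G(V,E)$ be a finite directed graph. A *channel* is a vertex or an edge, and a *component* is a strongly connected component. The channels of a component $K$ are its vertices and the edges with both ends in $K$. We denote by $N_c$ the largest number of channels of a component, and by $d$ the largest number of components met by a directed path.

A *list* is a finitely supported sequence $S=(s_1,s_2,\ldots)$ of nonnegative numbers, and $\|\cdot\|_1$ is the $\ell_1$-norm. Scalar functions act on diagonal matrices through their diagonal entries. The sum of the distinct diagonal entries of $X$ is $\zeta(X)$. Logarithms are natural, and $\|G\|$ is the $\ell_2$-induced norm of a system $G$.

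### 2.2 State-Space Representation

We use the model of Abou Jaoude and Farhood (2017), indexed by space and time together. Vertex $k$ carries a temporal state $x^{(k)}(t)$, and edge $(i,j)$ carries a spatial state $x^{(ij)}(t)$. Dimensions may vary and may be zero.

Call $v=(t,k)\in\mathbb N_0\times V$ a *site*. We regard $x^{(k)}(t)$ as an *arc* from $(t-1,k)$ to $(t,k)$, and $x^{(ij)}(t)$ as an arc from $(t-1,i)$ to $(t,j)$. Arcs with $t=0$ are called initial; they have no tail, and their states are zero. Superscripts $-$ and $+$ denote concatenation, or block-diagonal augmentation, over the arcs entering and leaving a site. System $G$ is then
$$x_v^+=A_vx_v^-+B_vu_v,\qquad y_v=C_vx_v^-+D_vu_v,$$
with uniformly bounded matrices. It has *local dimension at most $n$* if every $A_v$ has at most $n$ rows and at most $n$ columns.

Throughout, the realization is *balanced*. This means that there are $\beta>0$ and uniformly bounded diagonal matrices $\Sigma_a\succ\beta I$, one for each arc $a$, such that $X_a=Y_a=\Sigma_a$ satisfy
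$$A_vX_v^-A_v^T+B_vB_v^T\preceq X_v^+,\qquad A_v^TY_v^+A_v+C_v^TC_v\preceq Y_v^- \tag{1}$$
at every site, with a margin $\beta I$. Every system that is strongly stable in the sense of Abou Jaoude and Farhood (2017) has such a realization, and balanced systems are stable.

BT deletes from each arc $a$ the variables corresponding to a chosen number of the smallest entries of $\Sigma_a$. These entries form the matrix $\Omega_a$, and the reduced system is $G_r$. We write $\Omega$ for the block-diagonal augmentation of all the $\Omega_a$, and $\Omega_K$ for the part belonging to the channels of component $K$. We assume that at least one variable is truncated, and denote by $\omega$ the supremum of the truncated entries.

### 2.3 Analysis Results

We call the truncation *monotone* if, for each channel $e$, the truncated block equals $w_e(t)I$ at the times when it is present, with $w_e$ monotone on those times. Let $\bar w_e=\sup_t w_e(t)$, with $\bar w_e=0$ if nothing is truncated in $e$. Theorems 2 and 3 of Abou Jaoude and Farhood (2017) state that
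$$\|G-G_r\|<2\zeta(\Omega),\qquad\text{and}\qquad \|G-G_r\|<2\sum_{e\in V\cup E}\bar w_e\ \ \text{for monotone truncations}. \tag{2}$$

The next lemma is a version of their Theorem 1. We include the short proof, which uses the sum and difference of the states as in Sandberg and Rantzer (2004).

**Lemma 1.** *Let $X_a,Y_a$ be diagonal, positive definite solutions of (1), and let $\gamma>0$. If $(X_aY_a)_{ii}=\gamma^2$ at each truncated position $i$ of each noninitial arc $a$, then $\|G-G_r\|\le2\gamma$.*

*Proof.* Let $\hat x_a$ be the state of $G_r$ padded with zeros, and let $\hat y$ be its output. Put $\tilde x_v^+=A_v\hat x_v^-+B_vu_v$. Then $\hat x_a$ is obtained from $\tilde x_a$ by setting the truncated coordinates to zero. Define
$$Q_a(x,x')=(x-x')^TY_a(x-x')+\gamma^2(x+x')^TX_a^{-1}(x+x').$$
A truncated coordinate contributes $2(Y_a)_{ii}(x_i^2+x_i'^2)$, so $Q_a(x_a,\hat x_a)\le Q_a(x_a,\tilde x_a)$.

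The first inequality in (1) says that $(X_v^+)^{-1/2}[A_v(X_v^-)^{1/2}\;\;B_v]$ is a contraction. Apply this fact to the state $x_v^-+\hat x_v^-$ with input $2u_v$, and apply the second inequality to $x_v^--\hat x_v^-$. Together they give
$$\sum_{a\text{ leaving }v}Q_a(x_a,\hat x_a)+|y_v-\hat y_v|^2\le\sum_{a\text{ entering }v}Q_a(x_a,\hat x_a)+4\gamma^2|u_v|^2 .$$
Sum over all sites with $t\le T$. The intermediate terms cancel, the initial terms vanish, and the final terms are nonnegative. Letting $T\to\infty$ completes the proof. ∎

## 3. Construction of Generalized Gramians

Replacing $\Sigma_a$ by other diagonal solutions of (1) does not change $G_r$. We therefore seek solutions to which Lemma 1 applies in a single step. The idea of adjusting gramians so that truncated entries coincide appears in Hinrichsen and Pritchard (1990), and it is carried out numerically in Abou Jaoude and Farhood (2017). Our construction is explicit.

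### 3.1 Positive Real Functions of the Gramians

A function $P$ is *positive real* if it is analytic with $\operatorname{Re}P\ge0$ on $\operatorname{Re}p>0$ and is real for $p>0$. Every such function has a representation (Cauer, 1932)
$$P(p)=\alpha p+\int_{[0,\infty)}\frac{p}{p^2+\nu}\,d\mu(\nu), \tag{3}$$
where $\alpha\ge0$ and $\mu$ is a nonnegative measure with $\int(1+\nu)^{-1}d\mu<\infty$. The following lemma adapts the classical interpolation of quadratic norms (Foiaş and Lions, 1961; Donoghue, 1967).

**Lemma 2.** *Let $P$ be positive real with $pP(p)\to1$ as $p\downarrow0$, and put $F(\sigma)=P(1/\sigma)$. Then $X_a=Y_a=F(\Sigma_a)$ satisfy (1) at every site.*

*Proof.* Fix $v$, and consider the positive functions $h$ such that
$$A_vh(\Sigma_v^-)A_v^T\preceq h(\Sigma_v^+),\qquad A_v^Th(\Sigma_v^+)A_v\preceq h(\Sigma_v^-). \tag{4}$$
This class contains $h(\sigma)=\sigma$ and is closed under sums and positive multiples. The conditions (4) say that both matrices $h(\Sigma_v^+)^{\mp1/2}A_vh(\Sigma_v^-)^{\pm1/2}$ are contractions, so the class is also closed under $h\mapsto1/h$.

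By dominated convergence, $\mu(\{0\})=1$ in (3). Hence
$$F(\sigma)-\sigma=\frac{\alpha}{\sigma}+\int_{(0,\infty)}(\sigma^{-1}+\nu\sigma)^{-1}d\mu(\nu)$$
satisfies (4). Adding these inequalities to (1) for $\Sigma$ gives the result. ∎

### 3.2 Interpolation of the Truncated Entries

Different sites will use different functions $F$. These functions must take a common value on the truncated entries assigned to them, and must stay close to one another everywhere.

Define $\phi(0)=0$ and $\phi(s)=\operatorname{artanh}\min\{s,1/s,4/5\}$ for $s>0$. Note that $\operatorname{artanh}(4/5)=\log3$. Given $M\in\mathbb N_0$ and $\lambda\ge0$, call a list *$(M,\lambda)$-admissible* if at most $M$ of its terms lie in $(4/5,5/4)$ and $\sum_i\phi(s_i)\le\lambda$.

**Lemma 3.** *Let $\delta>0$ and $g=M+\lambda+\frac12\log(3+4/\delta)$. There is a positive function $f$ on $(0,\infty)$, and for each $(M,\lambda)$-admissible list $S$ a function $F_S$ of the type in Lemma 2, such that:*

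1. *$f$ is constant on $(0,1]$, with value $\gamma_0\le e^{\delta/2}g$;*
2. *$F_S=f$ at every positive term of $S$;*
3. *$|\log F_S-\log f|\le\delta$ on $(0,\infty)$;*
4. *$|\log F_S-\log F_{S'}|\le8\delta\|S-S'\|_1$ on $(0,\infty)$, if the admissible lists $S,S'$ differ only at positions where both terms are at most $1/2$.*

*Proof.* Set $q=(3+4/\delta)^{-1}<1/3$, $\tau=\lambda+\frac12\log(1/q)$, and $\epsilon=2gq/(1-q)$. Then
$$g=M+\tau,\qquad \frac{2\epsilon}{g-\epsilon}=\delta. \tag{5}$$
Define
$$b_s(p)=\frac{1-sp}{1+sp},\qquad \Pi_S=\prod_i b_{s_i},\qquad \theta(p)=b_1(p)^Me^{-2\tau p},\qquad R=\frac{2g\theta}{1-\theta}.$$
Since $|\theta|<1$ in the open right half-plane, $g+R=g(1+\theta)/(1-\theta)$ is positive real. Since $\theta(p)=1-2gp+O(p^2)$, we have $p(g+R(p))\to1$ as $p\downarrow0$. Moreover, $R>0$ on $(0,1)$. For $\operatorname{Re}p\ge1$, we have $|\theta|\le q$ and $|R|\le\epsilon$.

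*Step 1: an estimate on a contour.* Let $\mathcal C$ be the positively oriented boundary of the region $\operatorname{Re}z>\max\{1,|\operatorname{Im}z|\}$. It consists of a vertical segment and two rays. For $z\in\mathcal C$, write $\xi=\operatorname{Re}z\ge1$. We claim that
$$\frac1{|b_s(z)|}\le e^{2\phi(s)\xi}\ \ \text{if } s\notin(\tfrac45,\tfrac54),\qquad \Big|\frac{b_1}{b_s}(z)\Big|\le3\le e^{2\phi(s)\xi}\ \ \text{if } s\in(\tfrac45,\tfrac54). \tag{6}$$

On the segment, the first estimate follows from $|b_s(z)|^{-1}\le(1+s)/|1-s|$. The second follows from $|z-1|\le|z-1/s|$ and $|z+1/s|\le\frac98|z+1|$.

On the rays, $\log|b_s(z)|^{-1}=\chi(s\xi)$, where
$$\chi(x)=\operatorname{artanh}\frac{2x}{1+2x^2},\qquad \chi'(x)=\frac{2(1-2x^2)}{1+4x^4}\le2.$$
For $s\le4/5$, this gives $\chi(s\xi)\le2s\xi\le2\phi(s)\xi$. For $s\ge5/4$, we have $\chi(s\xi)\le\operatorname{artanh}(1/s)=\phi(s)$. For the remaining $s$, use $\chi\le\operatorname{artanh}(1/\sqrt2)<\log3$ and $|b_1|\le1$. This proves (6).

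Pair each term of $S$ in $(4/5,5/4)$ with one of the $M$ factors $b_1$ of $\theta$. Then (6) gives $|\theta/\Pi_S|\le e^{-2(\tau-\lambda)\xi}=q^\xi$ on $\mathcal C$, any singularity at $z=1$ being removable. Thus $|R/\Pi_S|\le\epsilon q^{\xi-1}$ on $\mathcal C$, and
$$\frac1{2\pi}\int_{\mathcal C}\Big|\frac R{\Pi_S}\Big|\,|dz|\le\frac{\epsilon}{\pi}\Big(1+\frac{\sqrt2}{\log3}\Big)\le\epsilon. \tag{7}$$

*Step 2: the interpolant.* Let $U_S$ be the sum of the principal parts of $R/\Pi_S$ at its poles in $(1,\infty)$, and put $\psi_S=\Pi_SU_S$. This real rational function has no poles in the closed right half-plane and vanishes at infinity. For each positive term $s$ of $S$,
$$\psi_S(1/s)=R(1/s)\ \ \text{if } s<1,\qquad \psi_S(1/s)=0\ \ \text{if } s\ge1. \tag{8}$$
Indeed, $\Pi_S(1/s)=0$, and the function $R/\Pi_S-U_S$ in the first case, or $U_S$ in the second, is analytic at $1/s$.

The function $R$ decays exponentially as $\operatorname{Re}z\to\infty$, and $1/\Pi_S$ is bounded near infinity. The residue theorem therefore gives Hermite's formula
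$$\psi_S(p)=\frac1{2\pi i}\int_{\mathcal C}\frac{\Pi_S(p)}{\Pi_S(z)}\,\frac{R(z)}{p-z}\,dz,\qquad \operatorname{Re}p=0. \tag{9}$$
Here $|\Pi_S(p)|=1$ and $|p-z|\ge1$. By (7) and the maximum principle, $|\psi_S|\le\epsilon$ in the right half-plane. Consequently, $P_S=(g+R)+(\epsilon-\psi_S)$ meets the hypotheses of Lemma 2. Define
$$F_S(\sigma)=P_S(1/\sigma),\qquad f(\sigma)=\begin{cases}g+\epsilon,&\sigma\le1,\\ g+\epsilon+R(1/\sigma),&\sigma>1.\end{cases}$$
Property 1 follows from (5). Property 2 follows from (8); for $s=1$, note that $M\ge1$ and hence $R(1)=0$. Both $F_S$ and $f$ are at least $g-\epsilon$, and they differ by at most $2\epsilon$. So (5) also gives property 3.

*Step 3: dependence on the list.* Suppose first that $S,S'$ differ at one position, with terms $s,s'\le1/2$. Let $S_0$ be the admissible list with zero at that position. Direct computation gives
$$\frac{b_s(p)}{b_s(z)}=1-(p-z)k_s,\qquad k_s=\frac{2s}{(1+sp)(1-sz)},$$
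$$k_s-k_{s'}=\frac{2(s-s')(1+ss'pz)}{(1+sp)(1+s'p)(1-sz)(1-s'z)}.$$
For imaginary $p$, $z\in\mathcal C$, and $s\le1/2$, we have $|1+sp|\ge\max\{1,|sp|\}$ and $|1-sz|\ge\frac12\max\{1,|sz|\}$. Hence $|k_s-k_{s'}|\le16|s-s'|$.

Subtract the formulas (9) for $S$ and $S'$, and apply (7) to $S_0$. With the maximum principle, this yields $|\psi_S-\psi_{S'}|\le16\epsilon|s-s'|$ in the right half-plane. Dividing by $g-\epsilon$ gives property 4 in this case.

In general, change one position at a time, making all decreases before any increase. The intermediate lists are admissible because $\phi$ is increasing on $[0,1/2]$, and the estimates add up. ∎

## 4. Error Bounds

We first prove a general bound, in which a list is chosen freely at each site and disagreements between neighboring lists are charged to the arcs.

**Definition 1.** Fix $c\ge\omega$ and a list $S_v$ for every site. A *length assignment* gives each noninitial arc $a$, from $v$ to $v'$, a length $\ell_a$ by one of the following rules:

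- **(a)** $\ell_a=1$. This is always allowed.
- **(b)** $\ell_a=0$. This is allowed if every diagonal entry of $\Sigma_a$ occurs in both $S_v$ and $S_{v'}$.
- **(c)** $\ell_a=4\|S_v-S_{v'}\|_1/c$. This is allowed if every diagonal entry of $\Omega_a$ occurs in $S_{v'}$, and the two lists differ only at positions where both terms are at most $c/2$.

**Theorem 1.** *Let $c\ge\omega$. Suppose that every $S_v/c$ is $(M,\lambda)$-admissible and that, for some length assignment, every directed path of arcs has length at most $L<\infty$. Then, for every $\eta>0$,*
$$\|G-G_r\|\le c\,e^{\eta}\left[2(M+\lambda)+\log\Big(3+\frac{4L+2}{\eta}\Big)\right].$$

*Proof.* Dividing $B_v,C_v$ by $\sqrt c$ and $\Sigma_a,S_v$ by $c$ divides the error by $c$, so we may assume $c=1$. Apply Lemma 3 with $\delta=\eta/(L+\frac12)$, and write $F_v=F_{S_v}$.

For an arc $a$ from $v$ to $v'$, set $H_a=f(\Sigma_a)$ under rules (a) and (b), and $H_a=F_{v'}(\Sigma_a)$ under rule (c). In each case, $H_a$ equals $\gamma_0$ at the truncated positions. Moreover, entry by entry,
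$$|\log H_a-\log F_v(\Sigma_a)|\le\alpha_a,\qquad |\log H_a-\log F_{v'}(\Sigma_a)|\le2\delta\ell_a-\alpha_a, \tag{10}$$
where $\alpha_a=\delta$, $0$, and $2\delta\ell_a$ under the three rules, respectively.

We absorb these discrepancies by rescaling. Scalings that are monotone in time are used by Sandberg and Rantzer (2004) and by Abou Jaoude and Farhood (2017); here the scaling also varies over the graph. Let $h_v\in[0,L]$ be the largest length of a path, possibly empty, that ends at $v$. Then $h_{v'}\ge h_v+\ell_a$. Define
$$X_a=e^{2\delta h_v+\alpha_a}H_a,\qquad Y_a=e^{2\delta(L-h_v)-\alpha_a}H_a.$$
For an initial arc entering $v$, where $h_v=0$, put $X_a=F_v(\Sigma_a)$ and $Y_a=e^{2\delta L}F_v(\Sigma_a)$. By (10), at every site,
$$X_v^-\preceq e^{2\delta h_v}F_v(\Sigma_v^-),\qquad X_v^+\succeq e^{2\delta h_v}F_v(\Sigma_v^+),$$
$$Y_v^-\succeq e^{2\delta(L-h_v)}F_v(\Sigma_v^-),\qquad Y_v^+\preceq e^{2\delta(L-h_v)}F_v(\Sigma_v^+).$$
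Both exponential factors are at least one. Lemma 2, applied to $F_v$ at site $v$, therefore shows that $X_a,Y_a$ satisfy (1).

At the truncated positions of noninitial arcs, $X_aY_a$ equals $e^{2\delta L}\gamma_0^2$. Lemma 1 gives $\|G-G_r\|\le2e^{\delta L}\gamma_0\le2e^\eta g$, which is the stated bound. ∎

Choosing one list for each component and time-step gives a bound that is independent of the state dimensions and of the retained entries.

**Theorem 2.** *For each component $K$ and time $t$, let $w_K(t)$ be a list with terms in $[0,\omega]$ that contains every entry truncated at time $t$ in the channels of $K$. Suppose that, for all $K$,*
$$\sup_t\|w_K(t)\|_1\le Z,\qquad \sum_{t\ge0}\|w_K(t+1)-w_K(t)\|_1\le W,$$
*with $Z,W$ finite. Then, for every $0<\rho\le1/2$,*
$$\|G-G_r\|\le e^{\rho^2}\left[2Z+\frac\omega\rho\log\frac{8d\,(1+2W/\omega)}{\rho^2}\right]. \tag{11}$$
*In particular,*
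$$\|G-G_r\|\le2.6\,\big[Z+\omega\log\big(32d\,(1+2W/\omega)\big)\big]. \tag{12}$$

*Proof.* Take $c=\omega/\rho\ge2\omega$ and $S_{(t,k)}=w_K(t)$ for $k\in K$. Use rule (c) within components and rule (a) between them. A path meets at most $d$ components, never returns to one it has left, and advances one time-step per arc. Hence we may take $L=d-1+4dW/c$, which satisfies
$$4L+2\le4d(1+2W/\omega)-2.$$
For $0\le s\le\rho$, we have $\operatorname{artanh}s\le s\big(1+\frac{\rho^2}{3(1-\rho^2)}\big)\le e^{\rho^2/2}s$. Thus $M=0$ and $\lambda=e^{\rho^2/2}Z/c$ are valid choices. Theorem 1 with $\eta=\rho^2/2$ gives (11), and $\rho=1/2$ gives (12). ∎

Entries truncated on edges between components enter these bounds only through $\omega$. The following corollary gives the counterparts of the two bounds in (2).

**Corollary 1.** *The bounds (11) and (12) hold with*

1. *$Z=\max_K\zeta(\Omega_K)$ and $W=0$, whenever this maximum is finite;*
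2. *$Z=W=\max_K\sum_{e}\bar w_e$, the sum being over the channels of $K$, whenever the truncation is monotone.*

*Proof.* In the first case, $\Omega_K$ has finitely many distinct entries, since they all exceed $\beta$. Use them as a constant list. In the second case, extend each $w_e$ to all times by holding its latest value, and by using its first value at earlier times. The extension is monotone, with total variation at most $\bar w_e$. Let $w_K(t)$ list these values. ∎

Choosing a separate list at each site gives a bound that needs no assumption on the graph or on the time variation.

**Theorem 3.** *Let $S_v$ list the distinct diagonal entries of $\operatorname{diag}(\Sigma_v^-,\Sigma_v^+)$, truncated or not, and let*
$$\Lambda=\sup_v\sum_{\sigma\in S_v,\ \sigma>0}\min\{\sigma,\ \omega^2/\sigma\}.$$
*Then $\|G-G_r\|\le6\Lambda+4\omega$. If the local dimension is at most $n$, then $\|G-G_r\|\le(12n+4)\,\omega$.*

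*Proof.* Assume $\Lambda<\infty$. Take $c=\omega$ and use rule (b) everywhere, so that $L=0$. Each entry in $(4\omega/5,5\omega/4)$ contributes more than $4\omega/5$ to the sum, so we may take $M=\lfloor5\Lambda/(4\omega)\rfloor$. Convexity of $\operatorname{artanh}$ on $[0,4/5]$ gives $\phi(s)\le\frac54(\log3)\min\{s,1/s\}$, so we may take $\lambda=\frac54(\log3)\Lambda/\omega$. Theorem 1 with $\eta=1/8$ yields
$$\|G-G_r\|\le e^{1/8}\big[\tfrac52(1+\log3)\Lambda+\omega\log19\big]\le6\Lambda+4\omega.$$
The last assertion follows from $\Lambda\le2n\omega$. ∎

## 5. Worst-Case Error on a Given Graph

For $n\ge1$, let $\kappa(\mathcal G,n)$ be the supremum of $\|G-G_r\|/\omega$ over all balanced systems on $\mathcal G$ with local dimension at most $n$, all their balanced gramians, and all monotone truncations. We bound it from below by two time-invariant constructions.

In both constructions, $D_v=0$ and unused channels have dimension zero. Each channel is either fully retained or is one-dimensional and fully truncated, so the truncation is monotone and removes only smallest entries. Every site matrix is a direct sum of at most one nontrivial block and of scalar identities, each of which copies an entering coordinate to a leaving coordinate with the same gramian entry. These identities satisfy (1) with equality.

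It suffices to verify (1) without a margin. Multiplying all $A_v,B_v,C_v$ by $\vartheta\in(0,1)$ then produces a balanced system with the same gramians. Its norm is at least that of its static gain, and we let $\vartheta\uparrow1$.

The first construction spreads a state-space symmetric system over a component. Such systems are known to attain the classical bound (Liu et al., 1998; see also Reiter et al., 2020).

**Lemma 4.** *Every component $K$ has a set of channels, containing all its vertices and at least a third of its channels, with the following property. For any $m$ of these channels and any distinct $\sigma_1,\ldots,\sigma_m>0$, there are time-invariant balanced systems of local dimension at most $3m$ in which only one variable per chosen channel is truncated, with entries $\sigma_i$, and $\|G-G_r\|$ is arbitrarily close to $2\sum_i\sigma_i$.*

*Proof.* Fix a root in $K$. Let $E_0$ be the union of a spanning tree of $K$ directed away from the root and one directed toward it. The channels of $K$ outside $E_0$ include all $|K|$ vertices, while $|E_0|\le2|K|$. They therefore make up at least a third of the channels of $K$, and we take them as the required set.

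Let $\Sigma=\operatorname{diag}(\sigma_i)$, let $\mathbf 1$ be the all-ones vector, and let $J=[1/(\sigma_i+\sigma_j)]$. This Cauchy matrix is positive definite and satisfies $J\Sigma+\Sigma J=\mathbf 1\mathbf 1^T$. For $h>0$, put
$$A=(I+hJ)^{-1}(I-hJ),\qquad B=C^T=\sqrt{2h}\,(I+hJ)^{-1}\mathbf 1.$$
Then $A=A^T$ and $A\Sigma A+BB^T=\Sigma$. As $h\downarrow0$,
$$C(I-A)^{-1}B=\mathbf 1^T(I+hJ)^{-1}J^{-1}\mathbf 1\longrightarrow\operatorname{trace}\big(J^{-1}(J\Sigma+\Sigma J)\big)=2\sum_i\sigma_i.$$

Place $(A,B,C)$ at the root. Route its $i$th leaving coordinate along the first tree to the $i$th chosen channel, through that channel, and along the second tree back to the $i$th entering coordinate. Each step uses a separate state variable with entry $\sigma_i$. A route enters and leaves any vertex at most three times, so the local dimension is at most $3m$.

If route $i$ has $l_i$ steps and $\Delta=\operatorname{diag}(\vartheta^{l_i-1})$, the static gain is $\vartheta^2C\Delta(I-\vartheta A\Delta)^{-1}B$. This tends to $C(I-A)^{-1}B$ as $\vartheta\uparrow1$. Truncating the chosen channels cuts every route, so $G_r=0$. This proves the lower estimate, and (2) gives the upper one. ∎

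Lemma 4 shows that the coefficient of $Z$ in (11) cannot be replaced by a number smaller than 2: take a large strongly connected graph and entries close to $\omega$. It also shows that the retained entries cannot be omitted from $\Lambda$ in Theorem 3. When only vertices are chosen, each site meets at most one truncated value, yet the error can approach $2m\omega$.

The second construction unrolls a system along a path. It rests on the logarithmic growth of triangular Hilbert-type matrices (see Kwapień and Pełczyński, 1970).

**Lemma 5.** *If $m\ge1$ and $\mathcal G$ has a directed path with $(m+1)4^{m+1}$ distinct vertices, then $\kappa(\mathcal G,m+1)\ge(m-\frac13)/3$.*

*Proof.* Let $a_i=4^{-i}$ for $1\le i\le m$, and put $A=\operatorname{diag}(1-a_i)$ and $B=C^T=(\sqrt{a_i})_i$. This system is minimal. Its two gramians coincide and have entries
$$\frac{\sqrt{a_ia_j}}{a_i+a_j-a_ia_j}\le2^{-|i-j|}.$$
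The row sums are at most 3. After an orthogonal change of coordinates, both gramians therefore equal a diagonal matrix $\Sigma$ with $0\prec\Sigma\preceq3I$.

Divide the path into $T=4^{m+1}$ consecutive groups of $m+1$ vertices. Each edge of the path carries $m$ variables with gramian $\Sigma$. The first vertex of each group applies $(A,B,C)$ between its entering and leaving edges, with its own input and output. The $i$th of the next $m$ vertices forwards all coordinates, passing coordinate $i$ through a one-dimensional temporal state. At the two ends of the path, the missing blocks are omitted, which preserves (1).

Truncate all temporal states. Then $\omega\le3$. Every coordinate is set to zero before it reaches the next group, so $G_r=0$.

For $\vartheta=1$ and all $T$ inputs equal to one, the static output of group $j\in\{0,\ldots,T-1\}$ is
$$y_j=\sum_{l=0}^{j-1}CA^lB=\sum_{i=1}^m\big(1-(1-a_i)^j\big).$$
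The static gain thus has norm at least $\frac1T\sum_jy_j\ge m-\frac1T\sum_i4^i\ge m-\frac13$. It depends polynomially on $\vartheta$, so the claim follows. ∎

We can now prove the main result.

**Theorem 4.** *For every finite directed graph $\mathcal G$ and every integer $n\ge1$, the worst-case ratio for monotone truncations satisfies*
$$\frac1{12}\min\{n,\;N_c+\log d\}\ \le\ \kappa(\mathcal G,n)\ \le\ 16\min\{n,\;N_c+\log d\}.$$
*The lower bound holds already for time-invariant systems.*

*Proof.* Write $\kappa=\kappa(\mathcal G,n)$. Theorem 3 gives $\kappa\le16n$. Corollary 1 applies with $Z,W\le N_c\omega$. Since $1+2N_c\le3^{N_c}$, the bound (12) gives
$$\kappa\le2.6\,\big[(1+\log3)N_c+\log32+\log d\big]\le16(N_c+\log d).$$

For the lower bound, first use the construction of Lemma 4 with the root as the only chosen channel. It has local dimension one and shows that $\kappa\ge2$.

Next, let $x=\min\{n,N_c\}/3$. If $x\ge1$, apply Lemma 4 in a component with $N_c$ channels, with $m=\lfloor x\rfloor$ and distinct entries tending to one. In all cases, $\kappa\ge2\max\{1,\lfloor x\rfloor\}\ge x$, that is,
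$$\min\{n,N_c\}\le3\kappa. \tag{13}$$

Finally, let $y=\min\{n,\log_8d\}$. If $y<2$, then $y\le\kappa$. Otherwise, set $m=\lfloor y\rfloor-1$, so that $m+1\le n$ and $(m+1)4^{m+1}\le8^{m+1}\le d$. The graph has a path with at least $d$ distinct vertices, so Lemma 5 gives
$$y<m+2\le3\kappa+\tfrac73\le\tfrac{25}6\kappa.$$
In both cases, $\min\{n,\log d\}\le y\log8\le9\kappa$. Adding this to (13) yields $\min\{n,N_c+\log d\}\le12\kappa$. ∎

## 6. Illustrative Example

Consider a balanced cascade of 1000 subsystems of arbitrary dimensions. Suppose that one variable is truncated in each of the 1999 channels, and that the truncated entries are constant, distinct, and contained in $[0.9\omega,\omega]$. Both bounds in (2) exceed $3598\,\omega$. Each component is a single vertex, so (12) applies with $Z=\omega$, $W=0$, and $d=1000$. It gives $\|G-G_r\|<30\,\omega$.

Now let the truncated temporal entries oscillate in the same interval, each with total variation at most $10^4\omega$, and let the truncated spatial entries vary there arbitrarily. The monotone bound in (2) no longer applies, and $\zeta(\Omega)$ may be infinite. The bound (12) gives $\|G-G_r\|<56\,\omega$.

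Finally, add one edge to close the cascade into a ring. By Lemma 4, errors arbitrarily close to $2000\,\omega$ now occur if the local dimension is unrestricted. If the temporal and spatial states have dimensions 6 and 3, however, Theorem 3 gives $\|G-G_r\|\le112\,\omega$, for any ring length and any time variation.

## 7. Conclusion

For balanced LTV networks under monotone truncation, the worst-case BT error grows linearly with the size of the largest strongly connected component and logarithmically with the number of components along a path, until it saturates at a level set by the local dimension. Theorems 2 and 3 also cover nonmonotone truncations. Since the reduced model is unchanged, the smallest of these bounds and those in (2) can always be used; the latter may be better for small networks. We do not claim that the constants in Theorem 4 or the dependence on $W$ are optimal. The lower bounds concern BT with given gramians, rather than the best reduced model of the same order.
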